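# Improving the Scalable Topology-Switching Safety Certificate Takes Superexponentially Many Eigenvalue Evaluations in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that leaves the network must bound the growth of the estimation error under every topology the other agents might form. Wei, Cheng, Clark, and Sinopoli do so with $O(N)$ calculations for $N$ agents. Their bound exceeds the true worst-case rate by at most a computable margin $\delta$. This paper determines the worst-case cost, over linear plants with individually switching links, of reducing the margin to $p\delta$ for a fixed $p<1$. Procedures that access the plant through largest-eigenvalue evaluations need $N^{(1-p+o(1))N}$ of them on the worst networks, and this many suffice. Hence even $2^N$ evaluations cannot guarantee a constant-factor improvement. When the other agents form a complete graph, the exponent $1-p$ falls to $\max\{(1-p)/2,\,2/3-p\}$ for $p\ge1/6$, and we locate it within $p/2$ for smaller $p$. For unrestricted deterministic algorithms we prove, with no complexity assumption, that the optimal running-time exponent is $1-p$ times that of the exact problem. The latter is at least the exponent of Boolean formula satisfiability. The hard plants have polynomial order and large gains, and they satisfy the hypotheses of the original safety theorem.

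**Index Terms.** Multi-agent systems, event-triggered control, switching topologies, safety certificates, lower bounds.

## I. Introduction

Controllers for power grids, vehicle fleets, and robot teams often act on local estimates of a global state. Safety then depends on keeping the estimation error below a threshold. Communication reduces this error, but an open connection costs energy and exposes the agent to attack. An agent would therefore like to stay disconnected for as long as safety can be certified.

Griffioen et al. [3] introduced event-triggered connection and disconnection with stability guarantees. Wei et al. [2] added a barrier certificate and obtained safety at all times. In their protocol, each agent propagates an error bound and reconnects when it reaches the threshold. The agent cannot see the topology outside its own component, so the growth rate in its bound must cover every possibility.

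In [1], the same authors replace an enumeration of $O(2^N)$ observer-gain patterns by $O(N)$ calculations. The agent computes the growth rate for the links it knows and adds a margin $\delta$ for the rest. This margin can make the agent reconnect much earlier than necessary. One would expect a range of intermediate certificates, ending with an exact one at cost $2^N$.

We show that the range is much longer. In the model of [1], an agent changes its observer gain when it acquires a neighbor, and the resulting growth rate depends on which neighbor it acquires. This choice carries about $\log_2N$ bits per agent. Removing any fixed fraction of the margin requires searching over a fixed fraction of these bits.

The paper makes four contributions.

- We construct certificates with margin $p\delta$. They use at most $N^{(1-p+o(1))N}$ eigenvalue evaluations on every network, and fewer on complete networks (Theorem 1).
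- We prove lower bounds for all evaluation procedures, including adaptive and randomized ones (Theorem 2). The exponents match on triangle-free regular networks of growing degree, and on complete networks when $p\ge1/6$.
- For deterministic algorithms that may read the whole plant, we prove that the worst-case running-time exponent is exactly proportional to $1-p$ (Theorem 3).
- We convert the evaluation bounds into limits on disconnection time (Corollary 1).

Earlier complexity results in robust analysis concern boxes of matrices. Exact verification is NP-hard [4], and the matrix-cube relaxation gives rank-dependent guarantees [5]. Peng and Liu [6] quantify the conservatism caused by compressed network information, whereas our resource is computation. The closest work in method is exponential-time approximation for subset problems. The splitting idea in Theorem 1(i) is standard there [7], and our hidden-solution count follows the oracle lower bound of Esmer et al. [8]. Those results have costs of at most $2^N$. The new elements here are the realization of link constraints inside the observer of [1], the Laplacian trade-off between stars and matchings, and the reduction from the exact spectral problem to the approximate one.

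Section II recalls the model, and Section III states the problem. Sections IV and V give the upper and lower bounds on evaluations. Section VI treats unrestricted algorithms. Section VII studies disconnection time, and Section VIII concludes.

## II. Model and Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $[\,\cdot\,]$ for the indicator of a condition. A graph $\mathcal G$ is identified with its edge set. Its Laplacian is $\mathcal L_{\mathcal G}$, and $\operatorname{cov}\mathcal G$ is the set of vertices covered by its edges. Its *rank* is the number of edges in a spanning forest. A *star forest* is a vertex-disjoint union of stars.

**Lemma 1.** *Let $\Theta\succeq0$, and let the symmetric matrix $X$ be negative definite on $\ker\Theta$. Then $X-\Lambda\Theta\prec0$ for all large $\Lambda$. For rational matrices of total bit length $\ell$, every $\Lambda\ge2^{\operatorname{poly}(\ell)}$ suffices.*

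*Proof.* The first claim is Finsler's lemma [9]. The valid $\Lambda$ form an open interval that is unbounded above. A finite endpoint is a root of the nonzero polynomial $\det(X-\Lambda\Theta)$, whose coefficients have polynomial bit length. Cauchy's root bound gives the second claim. ∎

### B. System and Communication Model

We use the model of [1]. The plant is $\dot x=Ax+\sum_kB_ku_k+w$ with $x\in\mathbb R^n$. Agent $k\in\mathcal N=\{1,\dots,N\}$ measures $y_k=C_kx+v_k$ and applies $u_k=K_k\hat x_k$. The disturbances satisfy $w^\top Q_ww\le1$ and $v^\top R_vv\le1$.

The active topology $\mathcal G$ can be any subgraph of a fixed connected graph $\bar{\mathcal G}$. Thus links switch individually. The conference version [2] instead activates every link between two connected agents. It has at most $2^N$ topologies, and our lower bounds do not apply to it.

With $A_{bk}=A+\sum_kB_kK_k$, the observers are

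$$\dot{\hat x}_k=A_{bk}\hat x_k+\bar L_k(y_k-C_k\hat x_k)+\eta\sum_{l:\{k,l\}\in\mathcal G}(\hat x_l-\hat x_k).$$

The gain is $\bar L_k=NL_k$ if $k\in\operatorname{cov}\mathcal G$ and $\bar L_k=\hat L_k$ otherwise. Stack the errors $e_k=x-\hat x_k$ into $e$. Without disturbances, $\dot e=A_e(\mathcal G)e$, where

$$A_e(\mathcal G)_{kl}=[k=l](A_{bk}-\bar L_kC_k)-B_lK_l-\eta(\mathcal L_{\mathcal G})_{kl}I_n.\tag{1}$$

Let $\bar P=I_N\otimes P_e\succ0$ and $V_e=e^\top\bar Pe$. The protocol of [1] maintains $V_e\le1$. Under a recovery matrix inequality and two sum-of-squares conditions, it guarantees state safety [1, Thm. 1].

### C. Growth Rates and the Scalable Certificate

Define

$$M(\mathcal G)=\bar P^{-1/2}\bigl(A_e(\mathcal G)^\top\bar P+\bar PA_e(\mathcal G)\bigr)\bar P^{-1/2},\qquad \mu(\mathcal G)=\lambda_{\max}(M(\mathcal G)).$$

Switching agent $k$ from $\hat L_k$ to $NL_k$ adds a matrix $\Delta M_k$ to the $k$th diagonal block. For any gain pattern $T\subseteq\mathcal N$, put

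$$M(T,\mathcal G)=M(\varnothing)+\operatorname{diag}_k\bigl([k\in T]\Delta M_k\bigr)-2\eta\,\mathcal L_{\mathcal G}\otimes I_n,\tag{2}$$

and let $\mu(T,\mathcal G)$ be its largest eigenvalue. Then $\mu(\mathcal G)=\mu(\operatorname{cov}\mathcal G,\mathcal G)$.

Agent $i$ knows the edge set $\mathcal G_i$ of its own component, which is empty if $i$ is isolated. Let $\mathcal U$ be the set of agents outside that component, and let $\nu=|\mathcal U|\ge1$. The *unknown graph* $\mathcal H$ is the subgraph of $\bar{\mathcal G}$ induced by $\mathcal U$. The worst growth rate consistent with the agent's information is

$$\mu^\star=\max_{\mathcal G\subseteq\mathcal H}\mu(\mathcal G_i\cup\mathcal G).$$

Both coefficients in [1, Lemma 6] have the form

$$\bar\mu=\mu(\mathcal G_i)+\delta,\qquad \delta=\max\Bigl\{0,\max_{k\in\mathcal U}\lambda_{\max}(\Delta M_k)\Bigr\}.\tag{3}$$

They satisfy $\mu^\star\le\bar\mu\le\mu^\star+\delta$.

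## III. Problem Formulation

Let $\hat\mu\ge\mu^\star$, and let $\bar c$ bound the weighted disturbance input to the error dynamics. By [1, Lemma 5], a bound $\sqrt{V_e}\le\bar r$ is preserved along

$$\dot{\bar r}=\tfrac12\hat\mu\,\bar r+\bar c.\tag{4}$$

The safety proof in [1] uses $\bar\mu$ only through this fact. Any $\hat\mu\ge\mu^\star$ can therefore replace it.

**Definition 1.** For $p\in[0,1]$, a *$p$-certificate with tolerance $\omega\ge0$* is a number $\hat\mu$ satisfying

$$\mu^\star\le\hat\mu\le\mu^\star+p\delta+\omega.$$

**Definition 2.** An *evaluation procedure* is given $\bar{\mathcal G}$, $i$, $\mathcal G_i$, $\eta$, and the matrices $\Delta M_k$. It learns about the rest of the plant by requesting exact values $\mu(T,\mathcal G)$. The pairs $(T,\mathcal G)$ are arbitrary and may be chosen adaptively and at random.

The bound (3) is a $1$-certificate obtained with one evaluation. The enumeration of gain patterns discussed in [1] is also an evaluation procedure.

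**Problem 1.** For fixed $p<1$, determine (i) the number of evaluations and (ii) the running time needed to compute a $p$-certificate for every plant.

## IV. Certificates with a Prescribed Margin

We find a small family of topologies, one of which has rate at least $\mu^\star-p\delta$. The largest rate in the family plus $p\delta$ is then a $p$-certificate.

Let $\mathcal G^\star\subseteq\mathcal H$ attain $\mu^\star$. Deleting an edge whose ends both have degree at least two changes no gain, so by (2) it cannot lower $\mu$. We may therefore take $\mathcal G^\star$ to be a star forest. Let $e$ be a unit top eigenvector of $M(\mathcal G_i\cup\mathcal G^\star)$, and define

$$F(\mathcal G)=e^\top M(\mathcal G_i\cup\mathcal G)\,e\le\mu(\mathcal G_i\cup\mathcal G).$$

**Lemma 2.** *Let $\mathcal G\subseteq\mathcal H$ be a random graph with $\operatorname{cov}\mathcal G\subseteq\operatorname{cov}\mathcal G^\star$. Suppose that it covers each vertex of $\operatorname{cov}\mathcal G^\star$ with probability at least $1-p$, and that $\mathbb E\,\mathcal L_{\mathcal G}\preceq\mathcal L_{\mathcal G^\star}$. Then $\mathbb E\,F(\mathcal G)\ge\mu^\star-p\delta$.*

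*Proof.* By (2) and the Laplacian inequality,

$$\mu^\star-\mathbb E\,F(\mathcal G)\le\sum_{k\in\operatorname{cov}\mathcal G^\star}\Pr(k\notin\operatorname{cov}\mathcal G)\;e_k^\top\Delta M_ke_k\le p\delta\sum_k\|e_k\|^2=p\delta.\qquad∎$$

The graph in Lemma 2 need not be a subgraph of $\mathcal G^\star$. On a complete network, we can replace a star by a matching with half as many edges on average. This leads to the exponent

$$\theta(p)=\sup_{m\in\{1,2,\dots\}}\Bigl(\frac{m}{m+1}-\frac{mp}{2}\Bigr).\tag{5}$$

It equals $(1-p)/2$ on $[1/3,1]$ and $2/3-p$ on $[1/6,1/3]$. As $p\to0$, it equals $1-\sqrt{2p}+O(p)$.

**Theorem 1.** *A deterministic, nonadaptive procedure computes a $p$-certificate with tolerance $0$ using at most*

*(i) $\nu(d+1)^{\lceil(1-p)\nu\rceil}$ evaluations if $\mathcal H$ has maximum degree $d$;*

*(ii) $2^\nu\nu^{\theta(p)\nu+2+1/p}$ evaluations if $\mathcal H$ is complete and $p>0$.*

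*Proof.* (i) Arrange $\mathcal U$ in a cycle, and consider its $\nu$ windows of $\lceil(1-p)\nu\rceil$ consecutive agents. For each window, evaluate every graph obtained by letting each agent in the window select at most one incident edge of $\mathcal H$.

For the analysis, assign to each $k\in\operatorname{cov}\mathcal G^\star$ one incident edge of $\mathcal G^\star$. Keep the edges assigned to the agents in a uniformly random window. This graph belongs to the family and satisfies Lemma 2.

(ii) Evaluate every star forest with at most $\theta(p)\nu+2+1/p$ edges. Such a forest is specified by its set of leaves and one center per leaf, which gives the stated count.

Consider a star of $\mathcal G^\star$ with $m$ leaves. Identify its vertices with $\mathbb Z_{m+1}$, choose $c\in\mathbb Z_{m+1}$ uniformly, and match distinct $k,l$ when $k+l=c$. Each pair is matched with probability $1/(m+1)$, and each vertex is uncovered with the same probability. The expected number of edges is $m/2$. The expected Laplacian is $I-\mathbf 1\mathbf 1^\top/(m+1)$. The star's Laplacian dominates this matrix because its nonzero eigenvalues are at least $1$.

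We modify the star according to its size.

- If $(m+1)p\le1$, use the matching with probability $(m+1)p$, and otherwise keep the star. The expected number of edges per vertex is $m/(m+1)-mp/2$.
- If $(m+1)p>1$, keep a uniformly random fraction $(1-p)(m+1)/m$ of the matching. Round the number of kept edges up or down so as to preserve its mean. The expected number of edges per vertex is $(1-p)/2$.

The union over all stars satisfies Lemma 2 and has at most $\theta(p)\nu$ edges in expectation. Within one star, the possible edge counts differ by at most $2+1/p$.

Both $F-F(\varnothing)$ and the edge count are additive over stars. Choose a distribution on each star's possible outcomes to maximize $\mathbb EF$, subject to at most $\theta(p)\nu$ expected edges. This is a linear program on a product of simplices with one extra constraint. At an optimal vertex, at most one star is randomized. Give that star its better outcome. The result is a star forest in the family with $F\ge\mu^\star-p\delta$. ∎

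## V. Lower Bounds on the Number of Evaluations

We first build plants in which activating a link imposes a prescribed linear equation. We then use these plants to hide a dangerous topology.

### A. Plants That Encode Equations on Links

Let $\mathcal H$ be a connected graph on $\mathcal U=\{1,\dots,\nu\}$ with $\nu\ge2$. Set $N=\nu+1$ and $\bar{\mathcal G}=\mathcal H\cup\{\{1,N\}\}$. The certificate is computed by the disconnected agent $i=N$.

A *link system* consists of matrices $U$, $Y$, $H_0$, $W_1,\dots,W_N$, and $H_f$ for $f\in\bar{\mathcal G}$, all acting on a vector $z$. The $W_k$ have equal sizes, and $H_{\{1,N\}}=U$. Matrices that we do not specify are zero.

Let $Z(\mathcal G)$ be the set of $z$ such that $H_0z=0$ and $H_fz=0$ for every $f\in\bar{\mathcal G}$ whose ends are joined by a path in $\mathcal G$. Define

$$\Phi(T,\mathcal G)=\max_{z\in Z(\mathcal G),\ \|Uz\|=1}\Bigl(|T|-\|Yz\|^2-\sum_{\{k,l\}\in\mathcal G}\|(W_k-W_l)z\|^2\Bigr),\tag{6}$$

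where an empty maximum is $-\infty$. Let $\operatorname{cl}T$ be the union of the components of $(\m\mathcal N,\mathcal G)$ that meet $T$. Put $\phi=\Phi/|\operatorname{cl}T|$ if $\Phi>0$, and $\phi=0$ otherwise. Then $0\le\phi\le1$.

The plant has parameters $\varepsilon\in(0,1/2]$ and $R,\Lambda>0$. Its state is $x=(x',\chi,\psi)$, where $\chi,\psi$ are scalars and $x'=(\xi,\zeta,(\lambda_f)_{f\in\bar{\mathcal G}},\sigma)$. The dimensions are those implied by the formulas below. Writing $z=R\zeta$, define symmetric matrices by

$$\begin{aligned}
2x^\top Ax&=-2\varepsilon\|x'\|^2-\|Yz\|^2/N-2\chi^2+\varepsilon\psi^2,\\
x^\top\Xi x&=\Lambda\|\zeta\|^2+2\varepsilon\psi^2,\\
x^\top Dx&=\|\xi\|^2+\chi^2-\Lambda\|\xi-Uz\|^2,\\
x^\top\Theta_kx&=\|H_0\zeta\|^2+\|\sqrt\Lambda\,\sigma-W_kz\|^2+\sum_{f:\,\min f=k}\|\lambda_f-H_f\zeta\|^2+\sum_{f:\,\max f=k}\|\lambda_f\|^2 .
\end{aligned}$$

Agent $N$ measures the full state. The other agents measure every coordinate except the unstable mode $\psi$. Let $\Pi_\psi$ be the projection onto $\psi$, and set

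$$\begin{gathered}
P_e=I,\qquad \eta=\Lambda/2,\qquad B_k=I,\qquad K_k=-\Xi/(2N),\\
\hat L_kC_k=\tfrac\Lambda2\Theta_k+[k=N]N\varepsilon\,\Pi_\psi,\qquad NL_kC_k=\hat L_kC_k-D/2.
\end{gathered}\tag{7}$$

The feedback forces all agents to share one error value $z$. The two ends of a link $f$ hold their copies of $\lambda_f$ at $H_f\zeta$ and at $0$. Activating the link therefore imposes $H_fz=0$.

**Proposition 1.** *For all sufficiently large $R$, and then all sufficiently large $\Lambda$, the following hold.*

*(a) Every $A_e(\mathcal G)$ is symmetric, $\Delta M_k=D$, and $\delta=1$. Moreover,*
$$\mu(T,\mathcal G)=\max\{\mu'(T,\mathcal G),\mu_\psi(\mathcal G)\},$$
*where $\mu'$ is the top eigenvalue on the coordinates $x'$. The number $\mu_\psi(\mathcal G)\in[-\varepsilon,\varepsilon]$ is independent of the link system, and it is positive when $N$ is isolated.*

*(b) We have $\mu'\le\phi-\varepsilon$. If $\phi>0$, then $\mu'\ge\phi-3\varepsilon$.*

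*(c) For small enough disturbance sets and a large enough safe ball, the plant satisfies the hypotheses of [1, Thm. 1] for every connected recovery topology.*

*(d) For rational data, such a plant can be constructed in polynomial time.*

The proof is in the Appendix. By symmetry of $A_e(\mathcal G)$, the rate $\mu(\mathcal G)$ is attained by an actual trajectory. No other Lyapunov function can certify a smaller rate for these plants.

### B. Hidden Clusters

A *configuration* $\mathcal F$ is a partition of $\mathcal U$ into clusters, together with points $a_1,\dots,a_\nu\in\mathbb R^\nu$. If every edge of $\mathcal G$ lies inside a cluster, let

$$\operatorname{net}_{\mathcal F}(\mathcal G)=|\operatorname{cov}\mathcal G|-\sum_{\{k,l\}\in\mathcal G}\|a_k-a_l\|^2.$$

Otherwise let $\operatorname{net}_{\mathcal F}(\mathcal G)=-\infty$.

**Lemma 3.** *Let $s\in\{0,\dots,\nu\}$, and let $\mathcal F$ be a random configuration with finite support. Suppose that*

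1. *every $\mathcal F$ has some $\mathcal G\subseteq\mathcal H$ with $\operatorname{net}_{\mathcal F}(\mathcal G)\ge s+p\nu+2$;*
2. *every fixed $\mathcal G$ satisfies $\Pr(\operatorname{net}_{\mathcal F}(\mathcal G)>s)\le\pi$.*

*Then, for each $0<\varepsilon\le1/(5N)$, there are plants $\mathcal P_0$ and $\mathcal P_{\mathcal F}$ as in Proposition 1, of order $O(N^3)$, such that*

$$0<\mu^\star(\mathcal P_0)\le\varepsilon,\qquad \mu^\star(\mathcal P_{\mathcal F})>p+\tfrac2{5N}.$$

*They share the data given in Definition 2. Each fixed evaluation differs between $\mathcal P_0$ and $\mathcal P_{\mathcal F}$ with probability at most $\pi$.*

*Proof.* We take a direct sum of link systems. The $x'$ block then splits, and $\mu'$ is the largest of the summands' values. Choose common $R$ and $\Lambda$ so that Proposition 1 holds for all the finitely many summands and sums.

For each $j=s,\dots,\nu$, include a *decoy*. Its unknown $z$ is a polynomial $g$ of degree at most $j$, and

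$$Uz=g(0),\qquad \|Yz\|^2=j\,g(0)^2,\qquad H_{\{k,l\}}z=(g(k),g(l))\ \text{ for }\{k,l\}\in\mathcal H.$$

This is the threshold device of Shamir [10]. It gives $\Phi=|T|-j$ if $N$ is isolated and $|\operatorname{cov}\mathcal G|\le j$. Otherwise $\Phi=-\infty$.

The plant $\mathcal P_{\mathcal F}$ has one more *hidden* summand. Its unknown $z$ is a scalar, with $U=1$, $\|Yz\|^2=(s+1)z^2$, and $W_k=a_k$. We set $H_f=0$ if $f$ lies inside a cluster and $H_f=1$ otherwise. The plant $\mathcal P_0$ has a summand of the same form with $H_0=1$, for which $\phi$ is always $0$.

When $T=\operatorname{cov}\mathcal G$, every decoy has $\Phi\le0$. Hence $0<\mu^\star(\mathcal P_0)\le\varepsilon$. The graph in condition 1 gives

$$\mu^\star(\mathcal P_{\mathcal F})\ge p+1/\nu-3\varepsilon>p+\tfrac2{5N}.$$

Now suppose that $\operatorname{net}_{\mathcal F}(\mathcal G)\le s$, and let $T$ be arbitrary. We show that the hidden summand does not affect $\mu(T,\mathcal G)$. If its $\phi$ is zero, its top eigenvalue is at most $-\varepsilon\le\mu_\psi(\mathcal G)$. Otherwise every edge of $\mathcal G$ lies in a cluster, and

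$$j:=\max\{s,|\operatorname{cov}\mathcal G|\}\le s+\sum_{\{k,l\}\in\mathcal G}\|a_k-a_l\|^2.$$

The value $\Phi$ of decoy $j$ then exceeds the hidden one by at least $1$. Its $\phi$ is larger by at least $1/N>2\varepsilon$, so it dominates by Proposition 1(b). Condition 2 finishes the argument. ∎

Define

$$\underline\theta(p)=\max\Bigl\{\frac{1-p}2,\ \frac23-p,\ \theta(p)-\frac p2\Bigr\}.$$

This equals $\theta(p)$ for $p\ge1/6$.

**Theorem 2.** *Fix $p\in[0,1)$ and $\gamma>0$. Consider plants with unknown graph $\mathcal H$, $N=\nu+1$ agents, order $O(N^3)$, and $\delta=1$ that satisfy the hypotheses of [1, Thm. 1]. Suppose that on each such plant an evaluation procedure returns, with probability at least $2/3$, a $p$-certificate with tolerance $1/(5N)$. Then its worst-case number of evaluations is at least*

*(i) $d^{(1-p-\gamma)\nu}$ if $\mathcal H$ is connected and triangle-free with minimum degree $d\ge d_0(p,\gamma)$;*

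*(ii) $\nu^{(\underline\theta(p)-\gamma)\nu}$ if $\mathcal H$ is complete and $\nu\ge\nu_0(p,\gamma)$.*

*Proof.* In the setting of Lemma 3, a correct output is at most $p+2/(5N)$ on $\mathcal P_0$ and larger on $\mathcal P_{\mathcal F}$. Couple the two runs through the same random choices. If $Q$ evaluations are made, the runs differ with probability at most $Q\pi$. Hence $Q\ge1/(3\pi)$. It remains to choose the configurations.

(i) We may assume that $\gamma<1-p$. Put $\beta=\gamma/7$, and declare each vertex a center independently with probability $\beta$. By Chebyshev's inequality, a given vertex has fewer than $\beta d/2$ neighboring centers with probability at most $4/(\beta d)$. For large $d$, Markov's inequality gives an outcome with at most $2\beta\nu$ centers and at most $\beta\nu$ such deficient vertices. Fix this outcome. Call the vertices that are neither centers nor deficient *leaves*. There are at least $(1-3\beta)\nu$ of them.

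Each leaf now joins the cluster of a uniformly random neighboring center, independently. The remaining noncenters are singletons, and all $a_k=0$. The resulting star forest has net value at least $(1-3\beta)\nu$. Condition 1 therefore holds with

$$s=\lfloor(1-p-3\beta)\nu\rfloor-2.$$

Since $\mathcal H$ has no triangles, each edge inside a cluster joins a leaf to its center. A graph with net value above $s$ must thus name the correct center of more than $s-3\beta\nu$ leaves. We can take $\pi=(\beta d/2)^{-(s-3\beta\nu)}$, which gives the claim for large $d$.

(ii) Fix $m\ge1$, and let $J=\lfloor\nu/(m+1)\rfloor$. Partition the first $(m+1)J$ vertices uniformly at random into clusters of size $m+1$. Leave the other vertices as singletons. In each cluster, call the least vertex the center and the others leaves.

We choose the points so that every graph inside one cluster satisfies

$$\operatorname{net}\le b_0+b_1\cdot\operatorname{rank},\tag{8}$$

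with equality for the full star.

- For $m=1$, take all $a_k=0$ and $(b_0,b_1)=(0,2)$.
- For $m=2$, take all $a_k=0$ and $(b_0,b_1)=(1,1)$.
- For $m\ge3$, place the center at $0$. Place the leaves at the vertices of a regular simplex centered at $0$, with squared radius $(m-1)/(m+1)$. Take $(b_0,b_1)=(1,2/(m+1))$.

The first two cases are immediate. In the third, passing to a spanning forest can only raise the net value. The center contributes at most $1$. An edge at the center covers one leaf and costs $(m-1)/(m+1)$. An edge between leaves covers two leaves and costs $2m/(m+1)$. Either edge therefore contributes at most $2/(m+1)$, which proves (8).

We need only consider $m$ with $m/(m+1)>p/b_1$. For large $\nu$, condition 1 holds with $s=\lfloor J(b_0+b_1m)-p\nu\rfloor-2\ge0$. By (8), a graph with net value above $s$ has rank at least

$$\Bigl(\frac m{m+1}-\frac p{b_1}\Bigr)\nu-O(1).\tag{9}$$

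The random partition can be generated from independent uniform labels in $\{1,\dots,J\}$, conditioned on each label occurring $m+1$ times. The conditioning event has probability at least $\exp(-\nu)$. A fixed graph of rank $\rho$ therefore lies inside the clusters with probability at most $\exp(\nu)J^{-\rho}$.

The coefficient in (9) is $(1-p)/2$ for $m=1$ and $2/3-p$ for $m=2$. For $m\ge3$, it is the $m$th term of (5) minus $p/2$. Optimizing over $m$ proves (ii). ∎

For balanced complete bipartite $\mathcal H$, Theorems 1(i) and 2(i) give $N^{(1-p+o(1))N}$ evaluations. By Theorem 1(i), no network has a larger exponent. In particular, no procedure with $N^{o(N)}$ evaluations improves the worst-case margin of (3) by a constant factor.

## VI. Unrestricted Algorithms

An algorithm that reads the entries of $\mathcal P_{\mathcal F}$ can see the hidden clusters. We now show that the factor $1-p$ persists for such algorithms.

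Fix a rational $p\in[0,1)$. The input is a rational plant, the agent's local information, and a rational tolerance $\omega>0$. Let $\kappa(p)$ be the infimum of the $c\ge0$ for which a deterministic algorithm computes a $p$-certificate in time $N^{cN}$ times a polynomial in the input length.

Similarly, let $\kappa_{\rm F}$ be the infimum of the $c\ge0$ for which satisfiability of Boolean formulas in $\ell$ variables is decidable in time $2^{c\ell}$ times a polynomial in the formula length. Subexponential algorithms for bounded-width CNF formulas have recently been reported (see [11]), so we do not assume the Exponential Time Hypothesis. For general formulas, we know of no proof that $\kappa_{\rm F}<1$.

**Theorem 3.** *For every rational $p\in[0,1)$,*

$$\kappa(p)=(1-p)\,\kappa(0),\qquad \kappa_{\rm F}\le\kappa(0)\le1.$$

*In particular, if $\kappa_{\rm F}=1$, then $\kappa(p)=1-p$.*

The proof passes through a *formula eigenvalue problem*. Its input consists of integer symmetric matrices $S_j$ and Boolean formulas $\varphi_j$ in $\ell$ variables. Put $S(a)=\sum_j\varphi_j(a)S_j$ for $a\in\{0,1\}^\ell$. In a yes-instance, some $S(a)$ has an eigenvalue at least $1$. In a no-instance, every $S(a)\preceq-I$.

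Define its exponent $\kappa_{\rm E}$ in the same way as $\kappa_{\rm F}$. Enumeration gives $\kappa_{\rm E}\le1$. The scalar instance $S=2\varphi-1$ gives $\kappa_{\rm E}\ge\kappa_{\rm F}$. We will prove that $\kappa(p)=q\,\kappa_{\rm E}$, where $q=1-p$.

### A. From Eigenvalue Signs to Linear Equations

The next lemma combines Valiant's linearization of formulas [12] with Newman's rational approximation of the sign function [13].

**Lemma 4.** *Let $\mathcal X=\{0,\dots,2^b-1\}$ and $Jb\ge\ell$. In time polynomial in the input length, $J$, $2^b$, and $N$, one can construct a rational matrix $E(\alpha)=E_0+\sum_{j=1}^J\alpha_jE_j$ with the following properties. It acts on a vector $y$ with two designated subvectors $u,u'$.*

*(a) For a yes-instance, some $\alpha\in\mathcal X^J$ and $y\in\ker E(\alpha)$ satisfy $\|u'\|\le\|u\|=1$.*

*(b) For a no-instance, every $\alpha\in\mathbb R^J$ and $y\in\ker E(\alpha)$ satisfy $\|u'\|\ge3^N\|u\|$.*

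*Proof.* Read $a$ from the binary digits of $\alpha$. On $\mathcal X$, each digit of $\alpha_j$ agrees with a polynomial of degree below $2^b$. Replace conjunction by multiplication and negation by subtraction from $1$, and treat disjunction by De Morgan's law. Every entry of $S$ becomes an arithmetic formula in $\alpha$ of polynomial size.

For any such formula $g$, the relation $y_2=g(\alpha)y_1$ can be expressed, with auxiliary unknowns, by linear equations whose coefficients are affine in $\alpha$. This follows by induction: compose two relations for a product, and add their outputs for a sum.

Choose $b'$ with $\sum_j\|S_j\|\le2^{b'}$. Let $c_1,c_2,\dots$ list each of $1,2,4,\dots,2^{b'}$ exactly $N$ times. Impose

$$(S+c_kI)u_k=(S-c_kI)u_{k-1}\quad\text{for all }k,\qquad \prod_{\beta\in\mathcal X}(\alpha_j-\beta)\,u_0=0\quad\text{for all }j.$$

Let $u=u_0$, and let $u'$ be the last $u_k$.

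For (a), start from a unit eigenvector with eigenvalue $\lambda\ge1$. Each step multiplies it by $(\lambda-c_k)/(\lambda+c_k)$, which has modulus at most $1$.

For (b), if $\alpha\notin\mathcal X^J$, then $u=0$. Otherwise $S\preceq-I$. On an eigenspace with eigenvalue $\lambda$, we have $u_{k-1}=\frac{\lambda+c_k}{\lambda-c_k}u_k$. Every factor has modulus at most $1$. The $N$ factors with $c_k\le|\lambda|<2c_k$ have modulus at most $1/3$. ∎

### B. Encoding the Parameters in a Topology

We next encode $\alpha$ in a star forest so that slightly less than a fraction $q$ of the leaves determines it through linear equations over the reals. The distribution of code symbols along an expander is due to Alon, Edmonds, and Luby [14].

**Lemma 5.** *Fix a rational $\gamma\in(0,q/5)$. There is a constant $q'\ge q-5\gamma$ such that, for all large perfect squares $J$, the following objects exist:*

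- *an integer $b=(q'+o(1))\log_2J$ with $2^b\le J$;*
- *a complete bipartite graph $\mathcal H$ between $J$ leaves and at most $\gamma J$ centers;*
- *a list of $J^{(3\gamma+o(1))J}$ homogeneous linear systems, each constructible in time polynomial in $J$.*

*Each system has common equations and equations attached to links. Its unknowns include $v_0,\dots,v_J$. A solution for $\mathcal G$ satisfies the common equations and those attached to the links of $\mathcal G$. The list has two properties.*

*(a) For each $\alpha\in\mathcal X^J$, some system and some star forest covering all leaves admit a solution with $(v_0,\dots,v_J)=(1,\alpha)$.*

*(b) For each system and each $\mathcal G$ covering at least $(q-3\gamma)J$ leaves, there is $\alpha\in\mathbb R^J$ such that every solution satisfies $v_j=\alpha_jv_0$ for $j=1,\dots,J$.*

*Proof.* For square $J$, there is an explicit $8$-regular multigraph on $J$ vertices whose nontrivial eigenvalues have modulus at most $5\sqrt2$ [15, Thm. 8.2]. A fixed power of it has degree $d\ge1/\gamma$ and normalized eigenvalue bound $\gamma^2$. Use its adjacency matrix to join the indices $j=1,\dots,J$ to the leaves. We call these auxiliary edges *wires*.

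Set

$$h=\lceil(q-5\gamma)d\rceil,\qquad r=\lfloor d^{-1}\log_2(\gamma J)\rfloor,\qquad b=hr,\qquad q'=h/d\le q-4\gamma.$$

Read each $\beta\in\mathcal X$ as a polynomial of degree below $h$ over $\mathbb F_{2^r}$. An index holding $\beta$ writes on its $d$ wires the values of this polynomial at $d$ fixed distinct points.

The centers are the elements of $\mathbb F_{2^r}^{\,d}$. A link from a leaf to a center thus prescribes a symbol on each of the leaf's $d$ wires. The link *excludes* $(j,\beta)$ if index $j$, holding $\beta$, would write a different symbol on one of those wires.

Take a prime $P\in(J,2J]$. Let $G$ be the integer matrix with entries $G_{kj}=j^{k-1}\bmod P$, for $k\le\lceil\gamma J\rceil$ and $j\le J$. Any $\lceil\gamma J\rceil$ columns are independent modulo $P$, and hence over $\mathbb R$.

The list has one system for each $\varsigma\in\{0,\dots,2J^3\}^{\lceil\gamma J\rceil}$. Its common equations are

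$$\sum_{\beta\in\mathcal X}o_{j\beta}=v_0,\qquad \sum_{\beta\in\mathcal X}\beta\,o_{j\beta}=v_j\quad(1\le j\le J),\qquad G\,(v_1,\dots,v_J)^\top=\varsigma\,v_0.$$

Each link imposes $o_{j\beta}=0$ for the pairs that it excludes.

For (a), take $\varsigma=G\alpha$ and $o_{j\beta}=[\beta=\alpha_j]$. Join each leaf to the center spelled by the symbols on its wires.

For (b), let $\rho$ be the fraction of covered leaves. Let $\rho_j$ be the fraction of the wires of index $j$ that lead to covered leaves. The eigenvalue bound gives $\sum_j(\rho_j-\rho)^2\le\gamma^4J$. Hence all but $\gamma J$ indices have $\rho_j\ge q-4\gamma\ge h/d$.

For such an index, at most one $\beta$ is not excluded, because two survivors would agree at $h$ points. Let $\alpha_j$ be the survivor, or $0$ if there is none. The first two equations give $v_j=\alpha_jv_0$.

The columns of $G$ at the remaining indices are independent. Applying a left inverse to the third equation expresses each remaining $v_j$ as a fixed multiple of $v_0$. ∎

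### C. Proof of Theorem 3

*Upper bound.* For one window in Theorem 1(i), a graph in the family is described by

$$\ell=\lceil q\nu\rceil\lceil\log_2N\rceil\le qN\log_2N+O(N)$$

bits, where an invalid pointer selects no edge. Presence of an edge and coverage of a vertex are polynomial-size formulas in these bits.

For a rational trial value $\tau$, a large integer multiple of $A_e^\top\bar P+\bar PA_e-\tau\bar P$ is therefore a formula eigenvalue instance. With a multiplier of polynomial bit length, it is a yes-instance if the family's largest rate is at least $\tau+\omega/8$. It is a no-instance if that rate is at most $\tau-\omega/8$.

Bisection finds an upper approximation to the largest rate, within $\omega/2$, in polynomially many calls. We maximize over windows and add an upper approximation to $p\delta$ within $\omega/2$. Thus $\kappa(p)\le q\kappa_{\rm E}$.

*Lower bound.* Take $c>\kappa(p)$ and a formula eigenvalue instance. Let $J$ be the least large perfect square with $Jb\ge\ell$ in Lemma 5. Then

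$$\ell=(q'+o(1))J\log_2J,\qquad N\le(1+\gamma)J+1.$$

For each system in the list, build a link system as follows. Use one copy of the system for each coordinate of the vector $y$ in Lemma 4, with that coordinate as $v_0$. Let $y^{(j)}$ collect the unknowns $v_j$ of these copies, and add the common equation

$$E_0y+\sum_jE_jy^{(j)}=0.$$

Set $s=\lceil(q-2\gamma)J\rceil$, $Uz=u$, and $\|Yz\|^2=s\|u\|^2+\|u'\|^2$. Apply Proposition 1 with $\varepsilon=\gamma/5$, and compute a $p$-certificate with tolerance $\varepsilon$.

Suppose that the input is a no-instance, and let $T=\operatorname{cov}\mathcal G$ for some $\mathcal G\subseteq\mathcal H$. If $|T|\le s$, then $\Phi\le0$. Otherwise $\mathcal G$ covers at least $(q-3\gamma)J$ leaves. Lemma 5(b) gives $y^{(j)}=\alpha_jy$, so $E(\alpha)y=0$. Lemma 4(b) then gives $\Phi\le N-9^N<0$. Hence $\mu^\star\le\varepsilon$, and every certificate is at most $p+2\varepsilon$.

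Suppose that the input is a yes-instance. Take $\alpha$ from Lemma 4(a), and take the system and star forest from Lemma 5(a). Since $\mathcal H$ is bipartite, no further edge of $\mathcal H$ has both ends in one star. Thus $\Phi\ge|T|-s-1$, where $|T|\ge J$. For large $J$,

$$\mu^\star\ge1-\frac{s+1}J-3\varepsilon\ge p+2\gamma-\frac2J-3\varepsilon>p+2\varepsilon.$$

The certificates therefore decide the instance. Up to a polynomial factor, the total time is $J^{(3\gamma+o(1))J}N^{cN}$. Consequently,

$$\kappa_{\rm E}\le\frac{3\gamma+(1+\gamma)c}{q-5\gamma}.$$

Letting $\gamma\to0$ and $c\to\kappa(p)$ gives $\kappa(p)\ge q\kappa_{\rm E}$. The case $p=0$ identifies $\kappa_{\rm E}$ with $\kappa(0)$. ∎

## VII. Case Study: Disconnection Time

After a full recovery phase, the protocol of [1] releases the agents with $V_e\le\gamma_{\rm off}<1$. Call a duration *safe* for agent $i$ if $V_e\le1$ throughout it. This must hold for all such initial errors, all admissible disturbances, and all topologies that leave $i$ isolated. Let $\Gamma=\ln(1/\gamma_{\rm off})$.

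**Corollary 1.** *Let $p\in(0,1)$, and let $\mathcal H$ and the lower bound $Q$ be as in either case of Theorem 2. For each $0<\varepsilon\le1/(5N)$, there is a plant satisfying the hypotheses of [1, Thm. 1] on which:*

1. *the duration $\Gamma/(2\varepsilon)$ is safe for agent $N$;*
2. *the trigger of [1] grants at most $\Gamma$;*
3. *the same trigger with the certificate of Theorem 1 grants at least $\Gamma/(p+2\varepsilon)$;*
4. *a deterministic evaluation procedure that is also given $\bar c$, always returns a safe duration, and makes fewer than $Q$ evaluations grants at most $\Gamma/p$.*

*Proof.* Use $\mathcal P_0$ from Lemma 3. Shrink the disturbance sets until $\bar c=\varepsilon\sqrt{\gamma_{\rm off}}/2$ is valid for $\mathcal P_0$ and all $\mathcal P_{\mathcal F}$. For $\hat\mu>0$, the solution of (4) then rises from $\sqrt{\gamma_{\rm off}}$ to $1$ in a time between $\Gamma/(\hat\mu+\varepsilon)$ and $\Gamma/\hat\mu$. Claims 1–3 follow from $0<\mu^\star\le\varepsilon$, $\bar\mu>1$, and $\hat\mu\le p+\varepsilon$.

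The proof of Theorem 2 gives $Q\pi<1$. Some $\mathcal P_{\mathcal F}$ therefore answers all the procedure's queries as $\mathcal P_0$ does, and the granted duration must be safe for it too. Hold its worst topology fixed, set the disturbances to zero, and start on a top eigenvector with $V_e=\gamma_{\rm off}$. Then $V_e(t)=\gamma_{\rm off}\exp(\mu^\star t)$ with $\mu^\star>p$, which proves claim 4. ∎

As $\varepsilon\to0$, the duration granted by [1] tends to $\Gamma$, so $1/p$ is the factor by which it is lengthened. Table I lists the exponent $c$ for which this takes $N^{(c+o(1))N}$ evaluations. Adding links to the bipartite network lowers the worst-case cost, because matchings can then replace stars.

**Table I. Cost of lengthening the disconnection time.**

| Factor $1/p$ | Balanced complete bipartite $\mathcal H$ | Complete $\mathcal H$ |
|---|---|---|
| 2 | 1/2 | 1/4 |
| 3 | 2/3 | 1/3 |
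| 6 | 5/6 | 1/2 |
| 50 | 0.98 | between 0.80 and 0.81 |

## VIII. Conclusion and Future Work

With individually switching links, the $O(N)$ certificate of [1] has the best worst-case margin that $N^{o(N)}$ evaluations can guarantee, up to a factor $1-o(1)$. Reducing the margin to a fraction $p$ costs $N^{(1-p+o(1))N}$ evaluations on the worst networks. The same factor $1-p$ governs the exponent of unrestricted deterministic algorithms.

Two quantities remain undetermined. The complete-network exponent for $0<p<1/6$ is known only to within $p/2$, and $\kappa(0)$ is known only to lie in $[\kappa_{\rm F},1]$. The lower bounds use engineered high-gain plants, and they concern certificates that cover every topology an agent cannot rule out. Bounded gains, structured plants, or agreed communication schedules may allow cheaper certificates.

## Appendix: Proof of Proposition 1

*(a)* Substituting (7) into (1) shows that $A_e(\mathcal G)$ is symmetric and that

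$$M(T,\mathcal G)=\operatorname{diag}_k\bigl(2A-2\hat L_kC_k+[k\in T]D\bigr)-\bigl(I-\tfrac1N\mathbf 1\mathbf 1^\top\bigr)\otimes\Xi-\Lambda\,\mathcal L_{\mathcal G}\otimes I.$$

Thus $\Delta M_k=D$. We have $D\preceq I$, with equality along $\chi$, so $\delta=1$.

The matrix splits over $x'$, $\chi$, and $\psi$. Below, a subscript $k$ denotes a component of agent $k$'s error, and a bar denotes the average over agents. The $\chi$ block is at most $-I$. The $\psi$ block has quadratic form

$$\varepsilon\|\psi\|^2-2\varepsilon\|\psi-\bar\psi\mathbf 1\|^2-2N\varepsilon\psi_N^2-\Lambda\,\psi^\top\mathcal L_{\mathcal G}\psi.\tag{10}$$

Its Rayleigh quotient is at most $\varepsilon$, and it equals $-\varepsilon$ at $\mathbf 1$. If $N$ is isolated, (10) equals $\varepsilon\nu(1-2/N)>0$ at the indicator vector of $\mathcal U$. This proves (a).

*(b)* Put $\tilde\sigma_k=\sqrt\Lambda\,\sigma_k$. The form of the $x'$ block is $X-\Lambda\Theta-2\varepsilon\|e'\|^2$, where $e'$ stacks the $x'$ errors and

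$$X=\sum_{k\in T}\|\xi_k\|^2-\frac1N\sum_k\|Yz_k\|^2-\sum_{\{k,l\}\in\mathcal G}\|\tilde\sigma_k-\tilde\sigma_l\|^2.$$

The form $\Theta$ is the sum of the following nonnegative terms:

- $e_k^\top\Theta_ke_k$ and $\|\zeta_k-\bar\zeta\|^2$, for all $k$;
- $\|\xi_k-Uz_k\|^2$, for $k\in T$;
- the squared differences of $(\xi,\zeta,\lambda)$ across the edges of $\mathcal G$.

In the variables $(\xi,\zeta,\lambda,\tilde\sigma)$, neither $X$ nor $\Theta$ depends on $\Lambda$.

On $\ker\Theta$, all $z_k$ equal one vector $z$, and $H_0z=0$. If the ends of $f$ lie in one component, their copies of $\lambda_f$ agree, so $H_fz=0$. Hence $z\in Z(\mathcal G)$. Also, $\tilde\sigma_k=W_kz$, and $\xi_k=Uz$ for $k\in\operatorname{cl}T$.

Let $\mathsf n=\sum_k\|(\xi_k,\zeta_k,\lambda_k)\|^2\le\|e'\|^2$. By (6), on $\ker\Theta$,

$$X\le\max\{\Phi,0\}\,\|Uz\|^2\le\phi\,\mathsf n.$$

On this kernel, $\mathsf n$ vanishes only at $0$. Lemma 1 therefore gives $X-\Lambda\Theta\le(\phi+\varepsilon)\mathsf n$ for large $\Lambda$. It follows that $\mu'\le\phi-\varepsilon$.

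If $\phi>0$, let $z$ attain (6), and construct a test vector. Set $\zeta_k=z/R$, $\xi_k=[k\in\operatorname{cl}T]\,Uz$, and $\sigma_k=W_kz/\sqrt\Lambda$. Set $\lambda_f=H_fz/R$ on the component containing $\min f$, and $\lambda_f=0$ elsewhere. This vector has $\Theta=0$ and $X=\Phi$. For large $R$ and $\Lambda$, its squared norm is at most $|\operatorname{cl}T|+\varepsilon$. Therefore

$$\mu'\ge\frac{\Phi}{|\operatorname{cl}T|+\varepsilon}-2\varepsilon\ge\phi-3\varepsilon.$$

There are finitely many pairs $(T,\mathcal G)$, so the same $R$ and $\Lambda$ serve for all of them.

*(c)* Padding the $H_f$ with zero rows ensures that $n\ge N$, so the state coordinates can be partitioned among the agents. On the coordinates that agent $k$ measures, $A-\hat L_kC_k$ is negative definite. These coordinates form its observable subsystem, so $\hat L_k$ is a valid local gain.

A connected spanning topology contains $\{1,N\}$, which forces $\phi=0$. Lemma 1 applied to (10) gives $\mu_\psi\le-\varepsilon/2$ for large $\Lambda$. Hence $\mu(\mathcal G)\le-\varepsilon/2$. In particular,

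$$A-\sum_kL_kC_k=\tfrac1N(\mathbf 1\otimes I)^\top A_e(\bar{\mathcal G})(\mathbf 1\otimes I)$$

is Hurwitz, as [1] requires.

The recovery condition of [1] is the quadratic inequality

$$\dot V_e\le-\alpha V_e+\beta_ww^\top Q_ww+\beta_vv^\top R_vv,\qquad\text{with }\beta_w+\beta_v<\alpha\gamma_{\rm off}.$$

Take $\alpha=\varepsilon/4$ and $\beta_w=\beta_v=\alpha\gamma_{\rm off}/4$. By a Schur complement, the inequality holds when $Q_w$ and $R_v$ are large multiples of the identity.

The state obeys $\dot x=A_{bk}x+g$, where $g=w-\sum_kB_kK_ke_k$ and $A_{bk}=A-\Xi/2\preceq-\varepsilon I/2$. Let $b(x)=1-\|x\|^2/\varrho^2$ define both the barrier set and the safe set, so that the containment condition holds. For the barrier condition, it suffices that

$$\nabla b^\top(A_{bk}x+g)+\tfrac\varepsilon2b-\tfrac\varepsilon4(1-\|e\|^2)-\tfrac\varepsilon4(1-w^\top Q_ww)$$

be a sum of squares. The constants cancel, leaving a quadratic form. Completing the square in $x$ bounds this form below by

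$$\tfrac\varepsilon4\bigl(\|e\|^2+w^\top Q_ww\bigr)-\frac{2\|g\|^2}{\varepsilon\varrho^2}.$$

For large $\varrho$, the form is nonnegative and hence a sum of squares.

*(d)* When $\Phi>0$, a maximizer in (6) has $\|Uz\|=1$, and its penalty terms sum to at most $N$. Choose the least-norm $z\in Z(\mathcal G)$ with the same images under $U$, $Y$, and the relevant $W_k-W_l$. The nonzero singular values of a rational matrix are at least $2^{-\operatorname{poly}}$, where the polynomial is in the bit length. Thus $\|z\|\le2^{\operatorname{poly}}$, uniformly in $(T,\mathcal G)$. The test vectors therefore need only $R$ and $\Lambda$ of polynomial bit length.

When applying Lemma 1 in part (b), replace $\phi+\varepsilon$ by the integer multiple of $\varepsilon$ in $(\phi,\phi+\varepsilon]$. All the matrices then have uniformly polynomial bit length. A perfect square $\Lambda$ of polynomial bit length suffices, and the plant (7) is rational. ∎
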